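# Best Response Regression with Split Ties: Equilibrium Existence Is Highly Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

In a regression duel, two players choose linear predictors, and each data point goes to the player who predicts it more accurately. Ben-Porat and Tennenholtz showed that in fixed dimension a best response can be computed in polynomial time, and asked whether the simultaneous game has an equilibrium. We show that their algorithm has no counterpart for exact mixed equilibria. When tied points are split evenly, deciding whether a finite rational sample (with repetitions allowed) admits a mixed equilibrium is $\Sigma^1_1$-complete, already for simple linear regression. The problem thus remains undecidable given an oracle for all of first-order arithmetic. Hardness holds even on samples that have $\epsilon$-equilibria for every $\epsilon>0$. We also construct a sample that has mixed equilibria, none of which is computable, or even hyperarithmetic.

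## 1 Introduction

A predictor that competes for users is judged against its rivals. Ben-Porat and Tennenholtz [1] formalized this by letting an agent collect the points on which she is more accurate than her opponent. Their main result is a polynomial time algorithm for the best linear response in any fixed dimension. As the main direction for further work, they proposed to let both players move simultaneously and to ask for an equilibrium.

Consider two real estate experts who hold the same list of apartment sizes and sale prices. Each publishes a regression line, and each apartment is credited to the expert with the closer estimate, or shared in case of a tie. A fixed line can often be beaten, so a careful expert will draw her line at random. She would like a lottery that earns at least half of the apartments, in expectation, against every line. The game is symmetric, the list is finite, and a line has only two parameters, so this looks like a modest request.

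It raises three problems:

1. Given the sample, can she decide whether such a lottery exists?

2. Does it help to know that she can come arbitrarily close to one half?

3. If such a lottery exists, can some algorithm describe it?

We answer all three in the negative.

**Our contribution.** We study the duel on a finite rational sample with one feature, where points may be repeated and ties are split evenly. We determine the exact complexity of deciding whether a mixed equilibrium exists: it is $\Sigma^1_1$-complete (Theorem 1). Consequently, no condition expressible in first-order arithmetic characterizes the samples that have an equilibrium. All samples produced by our reduction have $\epsilon$-equilibria for every $\epsilon>0$, and these can be computed. Yet on one of them, exact equilibria exist and none is hyperarithmetic (Theorem 2). The number of parameters is the smallest possible, since with a single parameter a median of the points' preferred values is an equilibrium.

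### 1.1 Related work

Dueling algorithms were introduced in [7], and we use the tie rule of that work. Its strategy sets are finite, so equilibria exist by the minimax theorem. The closest work to ours is [2], the sequel to [1]. It proves that pure equilibria exist when users accept any prediction within a tolerance, and that they may fail to exist when users choose the most accurate prediction. Symmetric mixed equilibria do exist in the position-optimization games of [5]. That result assumes that each target has a unique best position, whereas a data point is fitted perfectly by infinitely many lines.

Sion and Wolfe [14] showed that a zero-sum game on the unit square with piecewise constant payoffs need not have a value. Our hard instances do have a value, and the difficulty lies in attaining it. As in [14], our lotteries are countably additive; see [8] for the finitely additive theory. Games with semi-algebraic payoffs can have transcendental values [3], and games on the integers can lack computable winning strategies [12]. Counter machines have been used to prove undecidability of equilibrium problems in multi-player games of infinite duration [16]. We know of no earlier $\Sigma^1_1$-hardness result for one-shot two-player zero-sum games with semi-algebraic payoffs.

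Several ingredients of our proof are classical. Storing counters as exponents goes back to Minsky [11] and Conway [4]. The passage from infinite trees to recurring computations follows Harel [6]. One step uses a version of the game of naming the larger number [17].

## 2 Problem formulation

The model is the simultaneous version of the empirical problem in [1], with one feature:

1. A *sample* is a sequence $\mathcal S=(x_i,y_i)_{i=1}^m$ of points in $\mathbb Q^2$, not necessarily distinct. A *strategy* is a line, i.e. an affine function $h:\mathbb R\to\mathbb R$.

2. The *margin* of $g$ over $h$ is the number of points $g$ wins minus the number it loses:
$$M(g,h)=\sum_{i=1}^m \operatorname{sgn}\big(|h(x_i)-y_i|-|g(x_i)-y_i|\big).$$

3. Ties are split evenly, so the *payoff* of $g$ against $h$ is $\frac12+\frac{1}{2m}M(g,h)$.

4. A *lottery* is a Borel probability measure on lines. We extend $M$ bilinearly to finite measures. An *equilibrium* is a Nash equilibrium in lotteries.

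5. A lottery $\mu$ is *unbeatable* if $M(g,\mu)\le0$ for every line $g$. The *responder's advantage* is
$$V(\mathcal S)=\frac1m\inf_\mu\sup_g M(g,\mu).$$

In [1] the agent receives nothing for a tied point. Two players who use the same line would then both receive zero, which is why we split ties. In terms of the payoff of [1], a lottery is unbeatable exactly when no line earns more against it than it earns against that line.

A player can always obtain margin zero by copying her opponent's lottery. Hence $V(\mathcal S)\ge0$, and a pair of lotteries is an equilibrium if and only if both are unbeatable. Likewise, $\epsilon$-equilibria exist for every $\epsilon>0$ if and only if $V(\mathcal S)=0$. Our constructions give points positive rational weights. These stand for repetitions after scaling, which only multiplies $M$ by a positive constant.

---

**Problem:** EQUILIBRIUM EXISTENCE (EE)

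**Input:** a sample $\mathcal S$

**Output:** whether the duel on $\mathcal S$ has an equilibrium

---

### 2.1 Levels of undecidability

We recall a few notions from computability theory; see [13] for background. A property is *arithmetical* if it is obtained from a computable one by finitely many quantifiers over the integers.

**Definition 1.** *A set $L\subseteq\mathbb N$ is $\Sigma^1_1$ if $L=\{n:\exists X\subseteq\mathbb N,\ R(n,X)\}$ for an arithmetical property $R$. It is $\Sigma^1_1$-complete if, in addition, every $\Sigma^1_1$ set has a computable many-one reduction to it.*

**Definition 2.** *A set is hyperarithmetic if both it and its complement are $\Sigma^1_1$. The code of a lottery $\mu$ is the set of pairs $(U,q)$ with $\mu(U)>q$, where $U$ is a rational open rectangle in the plane of lines and $q\in\mathbb Q$. A lottery is hyperarithmetic if its code is.*

Any set that is arithmetical in a hyperarithmetic set is hyperarithmetic. In particular, every lottery that an algorithm can sample to arbitrary precision is hyperarithmetic. So is the set of true sentences of arithmetic. No $\Sigma^1_1$-complete set is hyperarithmetic.

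A *tree* is a prefix-closed set of finite sequences of natural numbers.

**Fact** (Kleene [9]; see [13, Chapter 16]). *Deciding whether a primitive recursive tree has an infinite path is $\Sigma^1_1$-complete. Moreover, some primitive recursive tree has an infinite path but no hyperarithmetic one.*

The following upper bounds put our results in context.

**Lemma 1.** *EE is in $\Sigma^1_1$. Further, given $\mathcal S$ and a rational $\epsilon>0$, one can compute $V(\mathcal S)$ to within $\epsilon$, together with a finitely supported lottery $\mu$ such that $\frac1m\sup_gM(g,\mu)\le V(\mathcal S)+\epsilon$.*

## 3 Hardness of linear equilibrium

The reduction has three steps. We first build samples on which an unbeatable lottery must pass prescribed tests. We then use the tests to impose linear equations on measures. Finally, we write equations whose solutions describe the infinite paths of a tree. All lemmas are proved in the appendix.

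A *step function* is a finite sum $f(u)=\sum_i c_i\operatorname{sgn}(u-u_i)$, where the $c_i$ are rational and sum to zero, and the $u_i$ are rationals in $(0,1)\setminus\{\frac12\}$. Thus $f$ is piecewise constant, vanishes near $0$ and $1$, and takes the mean of its one-sided limits at each jump. For $s\in(0,1)$, write $s_1=s$ and $s_0=1-s$.

**Definition 3.** *A test family consists of sets $I\subset(0.55,0.56)$ and $J\subset(0.41,0.42)$ and step functions $f_0,f_1$, such that:*

- *each of $I,J$ is a nonempty finite union of rational open intervals with disjoint closures;*
- *$|f_j|\le1$, and $f_j$ vanishes outside $(0.7,1)$;*
- *$f_j(t/s_j)=0$ whenever $s\in I$ and $t$ lies in the lowest interval of $J$.*

*The violation of a probability measure $\alpha$ on $I$ is*
$$\operatorname{viol}(\alpha)=\sup_{j\in\{0,1\},\ t\in J}\ \int f_j(t/s_j)\,d\alpha(s)\ \ge 0 .$$

We identify $s\in I$ with the line $a(s):x\mapsto s(1-x)$, and let $A=\{a(s):s\in I\}$.

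**Lemma 2.** *From a test family one can compute a sample $\mathcal S$ with the following properties.*

*(a) For every $\alpha$ there is a lottery $\mu$ with $\frac1m\sup_gM(g,\mu)\le\operatorname{viol}(\alpha)$.*

*(b) If $\mu$ is unbeatable, then $\mu(A)>0$, and $\mu$ conditioned on $A$ has violation zero.*

In the proof, heavily weighted points confine the players to the three lines $0$, $1-x$ and $x$, the lines in $A$, and a set of testing lines indexed by $(j,t)$. A rock-paper-scissors cycle forces some probability onto $A$. Testing lines cannot appear in equilibrium, since each is beaten by one with a smaller $t$ and $J$ is open. They remain available to a responder, who uses them to exploit any violation.

Next we describe what the tests can express. For a finite measure $\beta$, let $|\beta|$ be its total mass, and let $D_q\beta$ be its image under $z\mapsto qz$.

**Definition 4.** *A dilation system has as unknowns finite nonnegative Borel measures $\alpha_1,\dots,\alpha_C$ on $(0,1)$. It has finitely many constraints of the following types, with rational $k_c$ and $q$:*

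1. *$\sum_ck_c\alpha_c=0$;*
2. *$\sum_ck_c|\alpha_c|=0$;*
3. *$\alpha_c$ has no mass outside $\{\frac12\}$;*
4. *$\alpha_{c'}=D_q\alpha_c$, where $0.99<q<1$.*

*Each unknown occurs at most once in the constraints of type 4. A $\theta$-solution is a tuple with $\sum_c|\alpha_c|=1$ that satisfies the constraints of type 2 up to an error of $\theta$, and all other constraints exactly.*

Any homogeneous linear equation among unknowns and their dilates by such $q$ can be put in this form. For each dilated term, we add a fresh copy of the unknown and a fresh unknown for its dilate.

**Lemma 3.** *From a dilation system one can compute a test family, and rational affine bijections from $(0,1)$ onto the intervals $I_1,\dots,I_C$ of $I$, with the following property. Use the bijections to identify a probability measure $\alpha$ on $I$ with a tuple $(\alpha_1,\dots,\alpha_C)$. If $\operatorname{viol}(\alpha)=0$, then $\alpha$ is a $0$-solution. If $\alpha$ is a $\theta$-solution, then $\operatorname{viol}(\alpha)\le\theta$.*

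Both kinds of test are used here. Those with $j=1$ compare intervals by scaling around $0$, and those with $j=0$ by scaling around $1$. The mismatch between the two produces the dilations.

**Lemma 4.** *From a primitive recursive tree $T$ one can compute a dilation system with the following properties.*

*(a) It has a $\theta$-solution for every $\theta>0$.*

*(b) If $T$ has an infinite path, the system has a $0$-solution.*

*(c) For every $0$-solution, $T$ has an infinite path that is computable from the set of pairs $(c,z)$ with $z$ rational and $\alpha_c(\{z\})>0$.*

The solution records a search of the tree as a sequence of atoms. Their masses are halved at each step, which keeps the total finite. Whenever the search goes one level deeper, all but one of these halvings are undone. A single equation on total masses then asserts that this happens infinitely often.

Combining the lemmas gives our main results.

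**Theorem 1.** *EE is $\Sigma^1_1$-complete. It remains $\Sigma^1_1$-hard on samples with $V(\mathcal S)=0$.*

*Proof.* Membership is Lemma 1. Given a tree $T$, apply Lemmas 4, 3 and 2 to obtain a sample $\mathcal S_T$. By Lemmas 4(a), 3 and 2(a), $V(\mathcal S_T)=0$. If $T$ has an infinite path, Lemmas 4(b), 3 and 2(a) give an unbeatable lottery. Conversely, an unbeatable lottery gives an infinite path by Lemmas 2(b), 3 and 4(c). The Fact completes the proof. $\square$

**Theorem 2.** *There is a sample on which the duel has an equilibrium, but no lottery used in an equilibrium is hyperarithmetic.*

*Proof.* Let $T$ be a primitive recursive tree with an infinite path but no hyperarithmetic one. Then $\mathcal S_T$ has an equilibrium. Let $\mu$ be any unbeatable lottery. A rational line $g$ is an atom of $\mu$ if and only if there is a rational $q>0$ with $\mu(U)>q$ for all rational open rectangles $U\ni g$. This condition is arithmetical in the code of $\mu$. By Lemmas 2(b), 3 and 4(c), some infinite path of $T$ is therefore arithmetical in that code. Hence the code is not hyperarithmetic. $\square$

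Both lower bounds extend to any larger number of features by padding with zeros.

## 4 Discussion

With split ties, the duel between two regression lines gives rise to problems of very different difficulty. A best response to a fixed predictor takes polynomial time [1]. The responder's advantage against optimal randomization can be computed to any precision. The existence of an exact equilibrium is $\Sigma^1_1$-complete. A general algorithmic theory of this simultaneous game must therefore settle for approximation or restrict the data.

Our samples contain heavily repeated points, and the proof relies on the tie rule. We do not know whether the theorems hold for samples of distinct points, or for the non-constant-sum game in which tied points go to nobody.

## A Omitted proofs from Section 2

**Proof of Lemma 1.** Let $F_i^\mu$ be the distribution function of $|h(x_i)-y_i|$ for $h\sim\mu$. With $u_i=|g(x_i)-y_i|$, we have $M(g,\mu)=\sum_i\big(1-F^\mu_i(u_i)-F^\mu_i(u_i-)\big)$. Therefore
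$$|M(g,\mu)-M(g,\mu')|\le2\sum_i\|F_i^\mu-F_i^{\mu'}\|_\infty. \tag{1}$$

If all $x_i$ coincide, the constant line at a median label is unbeatable. Assume they do not. We claim that an unbeatable lottery exists if and only if there are lines $h_1,h_2,\dots$ whose empirical lotteries $\mu_k=\frac1k\sum_{l\le k}\delta_{h_l}$ satisfy:

- for each $i$, the sequence $(F_i^{\mu_k})_k$ is uniformly Cauchy;
- $\limsup_k\sup_gM(g,\mu_k)\le0$.

An i.i.d. sequence from an unbeatable lottery almost surely has both properties, by the Glivenko–Cantelli theorem and (1). Conversely, the first property makes each sequence of error distributions tight. A line with bounded errors at two distinct $x_i$ has bounded coefficients, so $(\mu_k)$ is tight. Let $\mu$ be a weak limit of a subsequence. Then $F_i^\mu$ is the uniform limit of $F_i^{\mu_k}$, and $\mu$ is unbeatable by (1).

For fixed $k,l$ and rational $\epsilon$, the statements $\|F_i^{\mu_k}-F_i^{\mu_l}\|_\infty\le\epsilon$ and $\sup_gM(g,\mu_k)\le\epsilon$ are first-order over the reals. By effective quantifier elimination [15], they are Boolean combinations of polynomial inequalities in the coefficients of the lines. Both properties are thus arithmetical in the binary expansions of those coefficients, and EE is in $\Sigma^1_1$.

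Let $V_k$ be the minimum of $\frac1m\sup_gM(g,\mu_k)$ over $h_1,\dots,h_k$. It belongs to a known finite set of rationals. By [15] we can compute it, along with a minimizer with algebraic coefficients. For $k$ independent draws from any $\mu$, the Dvoretzky–Kiefer–Wolfowitz inequality [10] gives $\Pr(\|F_i^{\mu_k}-F_i^\mu\|_\infty>z)\le2e^{-2kz^2}$. The expected distance is therefore at most $\sqrt{\pi/(2k)}$, and (1) yields $V\le V_k\le V+3/\sqrt k$. $\square$

## B Omitted proofs from Section 3

### Proof of Lemma 2

**Coordinates.** Represent a line $g$ by
$$\lambda(g)=(\lambda_0,\lambda_1,\lambda_2)=\big(1-2g(\tfrac12),\ g(0),\ g(1)\big).$$
This identifies lines with triples that sum to $1$. The *triangle* is the set of nonnegative triples, and its vertices are the unit vectors $e_0,e_1,e_2$. We have $a(s)=(1-s,s,0)$. Define
$$b_0(t)=(0,1-t,t),\qquad b_1(t)=(1-t,0,t),$$
$$B=\{b_j(t):j\in\{0,1\},\,t\in J\},\qquad K=\{e_0,e_1,e_2\}\cup A\cup B.$$

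Write
$$\langle j,c\rangle(g,h)=\operatorname{sgn}\big(|\lambda_j(h)-c|-|\lambda_j(g)-c|\big).$$
This is the margin on a single data point, namely $(\frac12,\frac{1-c}2)$, $(0,c)$ or $(1,c)$ for $j=0,1,2$ respectively.

We also need payoffs that depend on the direction of $d=\lambda(g)-\lambda(h)$. For $j\in\{0,1,2\}$, let $k<l$ be the other two indices. For a step function $f$, set
$$\Psi_j^f(g,h)=\begin{cases}\operatorname{sgn}(d_l)\,f\!\left(\dfrac{d_l}{d_k+d_l}\right)& d_kd_l>0,\\[2mm]0&\text{otherwise.}\end{cases}$$
Since the coordinates of $d$ sum to zero, the condition $d_kd_l>0$ holds for at most one $j$.

**Claim 1.** *One can compute a weighted sample whose margin is at most $\Psi_j^f(g,h)$ whenever $h$ is in the triangle, with equality if $g$ is in the triangle too.*

*Proof.* For $f=\sum_ic_i\operatorname{sgn}(\cdot-u_i)$ we have
$$\Psi_j^f(g,h)=\sum_ic_i\operatorname{sgn}\big((1-u_i)d_l-u_id_k\big).$$
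This is immediate when $d_kd_l>0$. Otherwise all the signs agree, and the sum vanishes because $\sum_i c_i=0$.

Substitute $d_0=-d_1-d_2$. The $i$'th linear form becomes $\kappa_1d_1+\kappa_2d_2$, where $\kappa_1+\kappa_2$ equals $1+u_i$ for $j\in\{1,2\}$ and $1-2u_i$ for $j=0$. This sum is nonzero, so the form equals $(\kappa_1+\kappa_2)(g(x)-h(x))$ at $x=\kappa_2/(\kappa_1+\kappa_2)$. Each term is therefore $|c_i|\operatorname{sgn}(\pm(g(x)-h(x)))$.

For this term, take the point $(x,\pm Y)$ with weight $|c_i|$, where $Y>|h(x)|$ for all $h$ in the triangle. If $g(x)$ does not overshoot the label, this point contributes exactly that term. If it overshoots, the term equals $|c_i|$, which is an upper bound. $\square$

**The sample.** Let $\chi_I,\chi_J$ be the indicators of $I,J$, given the value $\frac12$ at endpoints. Put $W=29899$ and
$$H=\sum_{j=0}^2\langle j,0\rangle+\Psi,\qquad \Psi=\Psi_0^{\chi_J}+\Psi_1^{\chi_J}+\Psi_2^{\chi_I},$$
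$$L=25\sum_{j=0}^2\big(\langle j,\tfrac25\rangle+\langle j,\tfrac35\rangle\big)+\langle2,0\rangle-301\,\Psi_2^{\chi_I}+\Psi_0^{f_0}+\Psi_1^{f_1}.$$
Note that $|H|\le4$ and $|L|\le453$. Rational multiples of step functions are step functions. So Claim 1 gives a weighted sample $\mathcal S$ with
$$M(g,h)\le W\cdot H(g,h)+L(g,h)$$
for all $g$ and all $h$ in the triangle, with equality when both are in the triangle. We use these weights for the rest of the proof. Their total exceeds $1$.

**Lines outside $K$.**

**Claim 2.** *If $g\notin K$, then $\sum_jH(g,e_j)\le-\frac12$.*

*Proof.* Let $\lambda=\lambda(g)$. The sum equals $\Omega+\sum_j\Psi(g,e_j)$, where $\Omega=\sum_i\omega(\lambda_i)$ and $\omega(z)$ is $1,-1,-2,-3$ according as $z=0$, $0<|z|<1$, $|z|=1$, $|z|>1$. The values of $\Psi$ lie in $\{0,\pm\frac12,\pm1\}$.

Suppose $g$ is on the side of the triangle opposite $e_j$. It is not a vertex, so $\Omega=-1$. Also $\Psi(g,e_i)=0$ for $i\ne j$, and $\Psi(g,e_j)\le\frac12$ because $g\notin K$. The claim follows.

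Now suppose $g$ is not on the boundary of the triangle. Either no coordinate vanishes, or one vanishes, one is negative and one exceeds $1$. In both cases $\Omega\le-3$. We are done unless $\Psi(g,e_j)=1$ for all three $j$, so assume this. Then each $\lambda-e_j$ has two positive coordinates.

If some $\lambda_k\le0$, this forces $\lambda_j>1$ for both $j\ne k$. Then $\Omega\le-5$ and the claim holds. If all coordinates are positive, then
$$\frac{\lambda_1}{\lambda_0+\lambda_1}\in I,\qquad \frac{\lambda_2}{\lambda_0+\lambda_2}\in J,\qquad\frac{\lambda_2}{\lambda_1+\lambda_2}\in J.$$
The first condition gives $\lambda_1/\lambda_0>\frac{55}{45}$. The other two give $\lambda_1/\lambda_0<\frac{42}{58}\cdot\frac{59}{41}<1.05$, a contradiction. $\square$

Call a nonnegative measure $\nu$ on $K$ *anchored* if $\nu-100\sum_j\delta_{e_j}$ has total variation norm at most $4$. For anchored $\nu$, Claim 2 gives
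$$M(g,\nu)\le W(-50+16)+304\cdot453<-1\qquad\text{for all }g\notin K. \tag{2}$$

**Lines inside $K$.** On $K\times K$, the margin of the row over the column is:

| | $e_0$ or $e_1$ | $e_2$ | $a(s')$ | $b_{j'}(t')$ |
|---|---|---|---|---|
| $e_0$ or $e_1$ | $0$ | $1$ | $-100$ | $-99$ |
| $e_2$ | $-1$ | $0$ | $200$ | $-101$ |
| $a(s)$ | $100$ | $-200$ | $0$ | $29900-f_{j'}(t'/s_{j'})$ |
| $b_j(t)$ | $99$ | $101$ | $-29900+f_j(t/s'_j)$ | $c_{jj'}\operatorname{sgn}(t'-t)$ |

Here $c_{jj'}=1$ if $j=j'$, and $c_{jj'}=29900$ otherwise. To verify the table, first consider $H$.

- If both lines are on one side of the triangle, including its vertices, then $H$ and every $\Psi_j^f$ vanish.
- For a line of $A\cup B$ against the opposite vertex, $H=-1+1=0$.
- For $b_j(t)$ against $a(s)$, we have $t<s_j$, so $\sum_i\langle i,0\rangle=-1$. Also $\Psi_j^f=f(t/s_j)$ with $t/s_j\in(0.7,1)$. Hence $H=-1$.
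- For $b_j(t)$ against $b_{1-j}(t')$, the step functions are evaluated, if at all, below $0.02$, where they vanish. Hence $H=\operatorname{sgn}(t'-t)$.

Next consider $L$. Every line of $A\cup B$ has two coordinates in $(\frac25,\frac35)$ and one equal to zero. The pair $\langle j,\frac25\rangle+\langle j,\frac35\rangle$ gives $2$ to a coordinate in $(\frac25,\frac35)$ against one in $\{0,1\}$. It gives $0$ between two coordinates of the same kind. So the first sum in $L$ gives $100$ to a line of $A\cup B$ against a vertex, and vanishes between two vertices or two lines of $A\cup B$.

The term $\langle2,0\rangle$ gives $1$ to the line with the smaller $\lambda_2$. The term $-301\Psi_2^{\chi_I}$ affects only $A$ against $e_2$. The last two terms affect only $B$ against $A$. Adding these contributions gives the table.

**Part (a).** Let $\nu=100\sum_j\delta_{e_j}+\alpha$, which is anchored. By the table, $M(g,\nu)=0$ when $g$ is a vertex or lies in $A$, and
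$$M(b_j(t),\nu)=200\cdot99+100\cdot101-29900+\int f_j(t/s_j)\,d\alpha\le\operatorname{viol}(\alpha).$$
By (2), all other lines have negative margin. Take $\mu=\nu/301$.

**Part (b).** Let $\mu$ be unbeatable. Fix $s^*\in I$, $j\in\{0,1\}$ and $t\in J$. For $t_0$ in the lowest interval of $J$, put
$$\beta=\tfrac25\delta_{b_0(t_0)}+\tfrac25\delta_{b_1(t_0)}+\tfrac15\delta_{b_j(t)},$$
$$\nu=98.99\,\delta_{e_0}+100\,\delta_{e_1}+100.99\,\delta_{e_2}+\delta_{a(s^*)}+\tfrac1{100}\beta .$$
The measure $\nu$ is anchored. Its coefficients cancel the constant terms in the four columns of the table:
$$-100.99+100+0.99=0,\qquad198.99-200+1.01=0,$$
$$-19899+20198-299=0,\qquad-19700.01-10199.99+29900=0.$$
Consequently:

- $M(\nu,h)=0$ if $h$ is a vertex.
- $M(\nu,a(s))=f_j(t/s_j)/500$.
- $M(\nu,h)\ge1$ if $h\notin K$, by (2).
- If $t'>t_0$, then $M(\nu,b_{j'}(t'))\ge-1+\frac1{100}\big(\frac25\cdot29901-\frac15\cdot29900\big)\ge1$.

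We have $M(\nu,\mu)\le0$. Let $t_0$ decrease to $\inf J$. Since $J$ is open, every $t'\in J$ eventually exceeds $t_0$. As $M$ is bounded, Fatou's lemma gives
$$\mu(K^c)+\mu(B)+\frac1{500}\int_Af_j(t/s_j)\,d\mu\le0. \tag{3}$$
Choosing $t$ in the lowest interval of $J$ shows that $\mu(K^c)=\mu(B)=0$.

The measure $\delta_{a(s^*)}+201\,\delta_{e_0}$ has margin at least $1$ over every vertex. Hence $\mu$ cannot be supported on the vertices, and $\mu(A)>0$. Finally, (3) for all $j$ and $t$ says that $\mu$ conditioned on $A$ has violation zero. $\square$

### Proof of Lemma 3

Choose distinct rationals $p_c\in(0.55,0.56)$ whose odds $o_c=p_c/(1-p_c)$ satisfy $o_c=q\,o_{c'}$ for every constraint $\alpha_{c'}=D_q\alpha_c$. This is possible because these constraints involve disjoint pairs, the odds range over $(\frac{11}9,\frac{14}{11})$, and $q>0.99$. Such a constraint is then equivalent to $D_{o_{c'}}\alpha_{c'}=D_{o_c}\alpha_c$.

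**Constraints as inequalities.** Let $\sigma$ be a finite signed measure on $(0,2)$. Then $\sigma=0$ if and only if $\int\operatorname{sgn}(\zeta-z)\,d\sigma(z)=0$ for all $\zeta\in(0,2)$. Indeed, letting $\zeta\to2$ shows that the total mass is zero, and then $\sigma((0,\zeta))=0$ whenever $\zeta$ is not an atom. The four types of constraint are therefore equivalent to the following conditions.

1. $\pm\sum_ck_c\int\operatorname{sgn}(\zeta-z)\,d\alpha_c\le0$ for $\zeta\in(0,2)$.

2. $\pm\sum_c\int k_c\,d\alpha_c\le0$ for $\zeta\in(0,2)$, where $\zeta$ plays no role.

3. $\int(1+\operatorname{sgn}(\zeta-z))\,d\alpha_c\le0$ for $\zeta\in(0,\frac12)$, and $\int(1-\operatorname{sgn}(\zeta-z))\,d\alpha_c\le0$ for $\zeta\in(\frac12,1)$.

4. $\pm\big(\int\operatorname{sgn}(o_{c'}z-\zeta)\,d\alpha_{c'}-\int\operatorname{sgn}(o_cz-\zeta)\,d\alpha_c\big)\le0$ for $\zeta\in(0,2)$.

Add a *null* condition, $0\le0$ for $\zeta\in(0,2)$. We now have finitely many conditions. Condition $e$ has the form $\sum_c\int\phi_{ec}(z,\zeta)\,d\alpha_c(z)\le0$ for all $\zeta$ in an open interval. Assign it the side $j=0$ if it comes from type 4, and $j=1$ otherwise.

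**Placing the intervals.** Choose rationals $r_e\in(0.41,0.42)$, the smallest belonging to the null condition, so that for each $j$ the ratios $r_e/(p_c)_j$ are distinct over all pairs $(e,c)$. They can be chosen one at a time, since each must avoid finitely many values. All these ratios lie in $(0.7,1)$.

For a small rational $\delta>0$, parametrize $I_c$ by $s=p_c(1+\delta z)$ with $z\in(0,1)$. Then
$$s_1=p_c(1+\delta z),\qquad s_0=(1-p_c)(1-\delta o_cz).$$
Parametrize an interval $J_e$ by $t=r_e(1+\delta\zeta)$ if $e$ has side $1$, and by $t=r_e(1-\delta\zeta)$ if it has side $0$. In these two cases respectively,
$$\operatorname{sgn}\Big(\frac t{s_1}-\frac{r_e}{p_c}\Big)=\operatorname{sgn}(\zeta-z),\qquad\operatorname{sgn}\Big(\frac t{s_0}-\frac{r_e}{1-p_c}\Big)=\operatorname{sgn}(o_cz-\zeta). \tag{4}$$

For each $j$, surround the ratios $r_e/(p_c)_j$ by rational open intervals $U^j_{ec}$ whose closures are disjoint and lie in $(0.7,1)$. Take $\delta$ so small that the $I_c$ and the $J_e$ have disjoint closures within their prescribed ranges, and $t/s_j\in U^j_{ec}$ for all $t\in J_e$, $s\in I_c$ and both $j$. Let $I=\bigcup_cI_c$ and $J=\bigcup_eJ_e$.

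If $e$ has side $j$, then by (4) there are rationals $k,k'$ with
$$\phi_{ec}(z,\zeta)=k\operatorname{sgn}\big(t/s_j-r_e/(p_c)_j\big)+k'.$$
Define $f_j(u)=k\operatorname{sgn}(u-r_e/(p_c)_j)+k'$ on $U^j_{ec}$. Let $f_j$ be zero elsewhere, with mean values at the jumps. Then, for $t\in J_e$, the integral $\int f_j(t/s_j)\,d\alpha$ is the left side of condition $e$ if $e$ has side $j$, and is zero otherwise.

Finally, divide $f_0$ and $f_1$ by a positive integer so that $|f_j|\le1$. The result is a test family. Zero violation implies every constraint. For a $\theta$-solution, only conditions of type 2 can have a positive left side, and it is at most $\theta$. $\square$

### Proof of Lemma 4

**The machine.** A *counter machine* has finitely many states, one of them initial, and $d$ counters that start at zero. A transition $\tau$ has a source state, a target state, a vector $a_\tau\in\{-1,0,1\}^d$ and a set $Z_\tau\subseteq\{1,\dots,d\}$. It adds $a_\tau$ to the counters. It is legal if the result is nonnegative and vanishes on $Z_\tau$. Several transitions may be legal at once. Such machines effectively simulate Turing machines [11]. They can also *guess* a number, using an incrementing loop that may be left at any time or never.

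From $T$, build a machine in which some transitions are marked as *ticks*. It first guesses a number $k$ and ticks $k$ times. It then repeatedly guesses a number and appends it to a stored sequence. It ticks and continues if the sequence is in $T$, and stops otherwise.

This machine has a run with infinitely many ticks if and only if $T$ has an infinite path, and a path can be read off any such run. For every $k$, it also has an infinite run with exactly $k$ ticks, which never finishes its second guess.

Now add a *debt* counter, and give each transition a *gain* $\gamma_\tau$. Every original transition increments the debt and has gain $\frac12$. Redirect each tick to its own new state, which has two outgoing transitions:

- a loop that decrements the debt and has gain $2$;
- an *exit* to the tick's original target, which requires zero debt, changes no counter, and has gain $\frac12$.

Infinite runs of the two machines correspond, with one exit for each tick. From now on we use the new machine, and $d$ counts its counters.

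Let $w_n$ be the product of the gains of the first $n$ transitions of a run. By induction,
$$w_n=2^{-(\text{current debt})-(\text{number of exits so far})}.$$
So the weight just before the $k$'th exit is $2^{1-k}$. For an infinite run $\tau_0,\tau_1,\dots$ with $N\le\infty$ exits,
$$\sum_{n:\ \tau_n\text{ is an exit}}w_n=2-2^{1-N}. \tag{5}$$
While the number of exits equals $k$, each value of the debt occurs at most twice. Hence $\sum_nw_n\le\sum_{k\ge0}4\cdot2^{-k}=8$.

**The system.** Choose rationals $q_0\in(0.994,0.996)$ and $q_1,\dots,q_d\in(1-\frac1{1000d},1)$, each involving a prime that appears in none of the earlier ones. They are multiplicatively independent. Encode the counter values $(n_1,\dots,n_d)$ at time $n_0$ by the *position* $\frac12\prod_{i=0}^dq_i^{n_i}$. Transition $\tau$ multiplies the position by
$$Q_\tau=q_0\prod_{i=1}^dq_i^{a_{\tau,i}}\in(0.99,1).$$

The unknowns are $\sigma$, and for each transition $\tau$, measures $\varphi_\tau$, $\sigma_\tau$ and $v_{\tau,i}$ for $i\in\{0,\dots,d\}\setminus Z_\tau$. We require $\sigma$ and each $\sigma_\tau$ to have no mass outside $\{\frac12\}$. The remaining constraints are
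$$\sum_{\tau\text{ from }p}\varphi_\tau=\mathbb 1_{p\text{ is initial}}\cdot\sigma+\sum_{\tau\text{ into }p}\gamma_\tau D_{Q_\tau}\varphi_\tau\qquad\text{for each state }p, \tag{6}$$
$$D_{Q_\tau}\varphi_\tau+\frac12\sum_{i\notin Z_\tau}v_{\tau,i}=\sigma_\tau+\sum_{i\notin Z_\tau}D_{q_i}v_{\tau,i}\qquad\text{for each }\tau, \tag{7}$$
$$\sum_{\tau\text{ an exit}}|\varphi_\tau|=2|\sigma|. \tag{8}$$
We add auxiliary unknowns as described after Definition 4. Only (8) is of type 2.

**Parts (a) and (b).** Take an infinite run with positions $z_0,z_1,\dots$, and set
$$\sigma=\delta_{1/2},\qquad\varphi_\tau=\sum_{n:\ \tau_n=\tau}w_n\delta_{z_n}.$$
These measures are finite and satisfy (6).

To satisfy (7), consider an atom $w\delta_z$ of $D_{Q_\tau}\varphi_\tau$. The run is legal, so $z=\frac12q_{i_1}\cdots q_{i_r}$ with all indices outside $Z_\tau$. Let $u_0=z$ and $u_k=u_{k-1}/q_{i_k}$, so that $u_r=\frac12$. For $k=1,\dots,r$, add mass $2^{1-k}w$ at $u_k$ to $v_{\tau,i_k}$. Add mass $2^{-r}w$ to $\sigma_\tau$. This atom now contributes $\sum_{k=0}^r2^{-k}w\,\delta_{u_k}$ to each side of (7), and the added mass is at most $2w$. Summing over all atoms gives finite measures that satisfy (7).

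By (5), the error in (8) is $2^{1-N}$. The total mass is at least $1$, so normalizing gives a $2^{1-N}$-solution. Runs with arbitrarily large $N$ prove (a), and a run with $N=\infty$ proves (b).

**Part (c).** Fix a $0$-solution.

*All mass descends from $\sigma$.* Let $\rho=\max_\tau Q_\tau<1$. On $(\rho^{k+1},1)$, the right side of (6) involves only $\sigma$ and the restrictions of the $\varphi_\tau$ to $(\rho^k,1)$. The latter interval is empty for $k=0$. By induction, all $\varphi_\tau$ are purely atomic, and they all vanish if $\sigma=0$.

Taking total masses in (7) gives $|\varphi_\tau|=|\sigma_\tau|+\frac12\sum_i|v_{\tau,i}|$. So $\sigma=0$ would make every unknown zero. We may therefore rescale so that $\sigma=\delta_{1/2}$.

*The solution defines a random sequence of transitions.* Let $G(p,z)=\sum_{\tau\text{ from }p}\varphi_\tau(\{z\})$. Start in the initial state at position $\frac12$, where $G>0$. From $(p,z)$, choose a transition $\tau$ out of $p$ with probability
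$$P_\tau(z)=\varphi_\tau(\{z\})/G(p,z),$$
and move to its target at position $Q_\tau z$. By (6), $G$ is positive there too, so the process continues forever. Set $P_\tau(z)=0$ when $G(p,z)=0$.

*Every step of positive probability is legal.* Let $u$ be an atom of the left side of (7). Either $u=\frac12$, or $u/q_i$ is an atom of $v_{\tau,i}$ for some $i\notin Z_\tau$. In the second case $u/q_i$ is again an atom of the left side. Repeated division cannot stay in $(0,1)$ forever, so it reaches $\frac12$.

Thus every atom of $D_{Q_\tau}\varphi_\tau$ has the form $\frac12\prod_{i\notin Z_\tau}q_i^{n_i}$ with integers $n_i\ge0$. By multiplicative independence, the counters after the step are nonnegative and vanish on $Z_\tau$.

*There are almost surely infinitely many exits.* Let $(p_n,z_n)$ be the state and position of the random run at time $n$. We claim that
$$G(p,z)=\mathbb E\sum_nw_n\mathbb 1_{(p_n,z_n)=(p,z)}.$$
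By (6) and by the Markov property respectively, both sides satisfy the recursion
$$X(p,z)=\mathbb 1_{p\text{ is initial},\ z=1/2}+\sum_{\tau\text{ into }p}\gamma_\tau\,P_\tau(z/Q_\tau)\,X\big(\text{source}(\tau),z/Q_\tau\big),$$
with $X=0$ at positions $z\ge1$. Since $Q_\tau\le\rho<1$, this recursion has a unique solution, which proves the claim.

The $\varphi_\tau$ are purely atomic, so the claim and (5) give
$$\sum_{\tau\text{ an exit}}|\varphi_\tau|=\mathbb E\sum_{n:\ \tau_n\text{ is an exit}}w_n=\mathbb E\big[2-2^{1-N}\big].$$
By (8), the left side equals $2$. Hence $N=\infty$ almost surely.

*Computing a path.* A finite run has positive probability exactly when $\varphi_{\tau_n}(\{z_n\})>0$ at each of its steps. The positions are rational, so the set given in (c) decides this. Since $N=\infty$ almost surely, every such run has an extension of positive probability with one more exit, and exhaustive search finds one. Iterating, we compute a run with infinitely many exits, and from it an infinite path of $T$. $\square$
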